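# A Square-Root Law for Distributed Averaging and Optimization over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of communication rounds that agents need to add their values, or to minimize the sum of their convex functions of a scalar variable. The agents broadcast over a fixed directed graph, know their out-degrees, and observe sums over their incoming links. For graphs with $m$ edges and diameter $D\ge\log m$, and for messages of logarithmic length, we show that the optimal worst-case number of rounds is $D+\sqrt m$, up to polylogarithmic factors. Over undirected graphs it is $D$. The lower bound applies to every algorithm in this model, including nonlinear and randomized algorithms that use identifiers, and it remains $m^{1/2-O(1/D)}$ at constant diameter. Its proof combines Fourier analysis with depth-robust graphs. The matching algorithm replaces exponentially skewed balancing weights by a flow into $O(\sqrt m)$ sinks.

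## I. Introduction

### A. Motivation

Most distributed optimization methods rest on a mechanism for computing sums. Over a directed network such a mechanism is hard to design, because an agent does not know who hears it. The standard remedy is to tell each agent its out-degree. The agent can then split a quantity among its receivers without changing the network total.

Makhdoumi and Ozdaglar [1] use this information to compute weights that balance the graph, and they obtain a subgradient method with rate $O(\log T/\sqrt T)$. The dependence on the network is severe. Their initial weights are at most $(d^*)^{-(2D+1)}$, where $d^*$ is the largest out-degree and $D$ is the diameter. Methods based on push-sum also have exponential worst-case constants [2]–[4].

This paper asks how much of that cost comes from the algorithms and how much is forced by one-way communication.

### B. Related Works and Contribution

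We first summarize what is known about the dependence on the network.

**Undirected Graphs:** Agents can build a breadth-first tree and add their values along it in $O(D)$ rounds. Rates for consensus-based methods are surveyed in [4]. Optimal rates for a given gossip matrix appear in [5].

**Directed Graphs:** The bounds in [1]–[4] concern particular iterations. Liang, Huang, Xin and Yuan [6] prove nearly matching upper and lower bounds for methods that use a prescribed column stochastic matrix and satisfy a linear span condition. Their lower bound does not cover agents that learn better weights.

Flooding all values takes about $n$ rounds on $n$ agents, and random sampling gives relative accuracy $\epsilon$ at a cost proportional to $\epsilon^{-2}$ [7]. With unbounded messages, linearly many rounds suffice even in anonymous dynamic networks with a leader [8].

The closest work is that of Kuhn and Oshman [9]. With $b$-bit messages, they show that exact counting needs $\Omega(n/b)$ rounds at diameter two. Their agents are not given out-degrees, so that bound does not apply to the setting of [1]–[4]. They also find a square-root cost for computing a minimum, but it is caused by not knowing the diameter.

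We determine the optimal time when out-degrees and the diameter are known. Like the methods of [1]–[4], our agents observe sums over their incoming links. We allow any local computation and any choice of the quantities being summed.

Our main result, Theorem 2, is a lower bound of $m^{1/2-O(1/D)}/\sqrt b$ rounds, up to logarithmic factors. Theorem 1 gives an algorithm that takes $\tilde O(D+\sqrt m)$ rounds. The bounds match for every $D\ge\log m$. Thus even a sparse network of logarithmic diameter can force about $\sqrt n$ rounds, and none forces much more.

Several ingredients have earlier sources.

- Many long paths joined by a narrow shortcut are standard in distributed lower bounds [10], and Fourier analysis is a standard tool for linear sketches [11].
- Depth-robust graphs are due to Erdős, Graham and Szemerédi [12]. We use the recursive construction of [13].
- Obstructing a controller by an unpredictable gain is the idea behind control capacity [14].
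- Our algorithm draws on Lovász's construction of branchings [15], on the local-then-global scheme of [16], on random elimination sets [17], and on random delays [18].

### C. Outline

Section II states the model and the algorithm. Section III shows how weights are computed, and Section IV bounds the running time. Section V proves the lower bound and can be read directly after Section II-A. Section VI concludes.

### D. Basic Notations

The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $m$, and $m$ exceeds an absolute constant. "With high probability" (w.h.p.) means with probability $1-m^{-c}$, for any prescribed constant $c$. A *word* has $O(\log m)$ bits. Vectors are rows. We write $\mathbf e(y)=\exp(2\pi\sqrt{-1}\,y)$, and $\langle y\rangle$ for the representative of $y$ modulo $1$ in $(-\frac12,\frac12]$.

## II. Problem Setup and Algorithm

### A. Formulation

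The agents are the $n\ge2$ nodes of a simple directed graph $G=(V,E)$.

**Assumption 1.** The graph is strongly connected, with at most $m$ edges and diameter at most $D$. Each agent knows $m$, $D$, its out-degree and its own distinct identifier in $\{1,\dots,m^3\}$. It has private random bits.

**Definition 1 (Aggregating algorithm).** In each round, every agent $j$ broadcasts a $b$-bit message $\mu_j$. Every agent $i$ chooses a function $\varphi_i$ from messages to $\{0,\dots,2^b-1\}$ and observes
$$\sum_{j\in N^{\rm in}(i)}\varphi_i(\mu_j),$$
where $N^{\rm in}(i)$ is its set of in-neighbors. An agent's message and function may depend arbitrarily on everything it knows.

Once their messages are quantized, graph balancing and push-sum have this form with $\varphi_i$ the identity. The freedom to choose $\varphi_i$ also covers Metropolis weights, selection of neighbors and max-consensus.

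We consider two tasks. In *summation*, each agent holds a nonnegative integer of one word, and all agents must output the exact total. In *optimization*, all agents must output an $\varepsilon$-optimal point of
$$\min_{x\in\mathbb R}F(x)=\sum_{i=1}^n f_i(x).\tag{1}$$
Here $f_i$ is convex, $L$-Lipschitz and known only to agent $i$. Some minimizer lies in $[-X,X]$, and $L$ and $X$ are known.

### B. Algorithm

The algorithm uses $b=c\log m$ for a large constant $c$. Put $k=\lceil\sqrt m\rceil$. We move all values to $O(k)$ places and then flood the partial sums.

**Definition 2 (Routing).** A routing has a finite set of *states*, each hosted by an agent. Every agent $v$ hosts a base state, also called $v$. A set $R$ of states are *sinks*. Each other state follows one of two rules:

- It relays its mass to one state hosted by an out-neighbor.
- It splits its mass equally among the base states of all out-neighbors that are not on an exclusion list. The host knows the number of recipients, and excluded agents know that they are excluded.

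The resulting random walk must reach $R$ with probability one.

Let $Q$ be the transition matrix, with zero rows at the sinks, and let $W=(I-Q)^{-1}$. Then $W(u,x)$ is the expected number of visits to $x$ from $u$, and $W(u,x)\le W(x,x)$. For a sink $x$ it is an absorption probability. The *delay* of the routing is $\max_u\sum_xW(u,x)$.

Given a supply $\mathbf s\ge0$, the iteration
$$\mathbf w(t+1)=\mathbf s+\mathbf w(t)Q\tag{2}$$
converges to $\mathbf sW$. These weights balance the routing: at every non-sink, outflow equals inflow plus supply.

Lemma 3 below provides a procedure $\mathrm{Track}(\epsilon)$. Words called *items* are placed on states, and each state $x$ learns the items together with estimates of $W(u,x)$ for their locations $u$. A few states are instead marked *overloaded*. Set
$$\Lambda=2\lceil\log_2m\rceil,\quad p=\frac1{1040\Lambda^2},\quad\theta=p^2,\quad\gamma=260\Lambda p^2,\quad J=\Big\lceil\frac{3\Lambda}p\Big\rceil,$$
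so that $J\gamma\le1$. Let $N=m(1+2J/\theta)$, $q_s=\min\{1,2^spk/N\}$ and $\epsilon=\theta/4$.

Call an agent *busy* if its in-degree exceeds $k$. Every other agent first reads the identifiers of its in-neighbors. Initially there are only base states, and all are sinks. Phase $i=0,\dots,J-1$ has four steps.

1. **Basins.** Each non-busy agent $v$ places on its base state one item for each incoming edge, recording that edge and $v$'s out-degree. Run Track. Each sink $r$ that is not overloaded lets $B(r)$ be the set of heads of the edges whose estimate is at least $3\theta/4$. It is *eligible* unless $B(r)=V$ or it is the base state of a busy agent.

2. **Routes.** Each eligible sink $r$ builds a path of new relay states through $B(r)$. The path ends at an agent that has an out-neighbor outside $B(r)$, and there the mass is split with $B(r)$ excluded. The path may have length zero.

3. **Release.** Each eligible sink independently becomes a candidate with probability $p$. Every candidate sends unit mass along its route, with all of $R$ still absorbing. The candidates that absorb at most $7p$ form a set $A$. They cease to be sinks and adopt their routes. The other new routes are deleted.

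4. **Repair.** Each non-sink independently becomes a sink with probability $q_0$. Then, for $s=1,2,\dots$, place one item on each state and run Track. A non-sink $x$ becomes *certified* for this phase if it is not overloaded and its estimate of $W(x,x)$ is at most $e^{(i+3/4)\gamma}$. Each uncertified non-sink independently becomes a sink with probability $q_s$. Stop after the first pass with $q_s=1$, which is within $\Lambda$ passes.

After the last phase, the agents run (2) with their inputs as the supply. The sinks flood the amounts they absorbed, and every agent adds these amounts and rounds the result.

## III. Convergence of Weights

We first derive two communication primitives from Definition 1.

**Lemma 1.** Suppose that each agent has a rule for accepting words.

(a) If each agent broadcasts $\tilde O(1)$ words, then in $\tilde O(a)$ rounds each agent can read the $a$ smallest distinct incoming words that it accepts.

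(b) Suppose some distinct words are held by agents, and each agent accepts at most $a$ of them. In $\tilde O(a+\tau)$ rounds, w.h.p. each word reaches exactly the agents joined to its holder by a path of at most $\tau$ edges whose agents all accept it.

*Proof.* For (a), the senders repeat their words while each receiver performs binary search, using indicator functions as $\varphi_i$.

For (b), each word starts at an independent uniform step in $\{1,\dots,a\}$ and carries a hop counter. An agent forwards an accepted word in the step after first reading it, and ignores it afterwards. The arrival step is the starting step plus a fixed distance. By a Chernoff bound, w.h.p. no agent has more than $O(\log m)$ new words in any step. Part (a) therefore implements each step in $\tilde O(1)$ rounds. ∎

In particular, the agent with the largest identifier can give everyone $\tilde O(1)$ shared random bits in $\tilde O(D)$ rounds. We do this once, at the start.

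If each agent hosts $\tilde O(1)$ states, one iteration of (2) takes $\tilde O(1)$ rounds. If the delay is at most $\tau$, every $2\tau$ steps absorb at least half of the remaining mass. Also, $Q$ does not enlarge rounding errors in $\ell_1$. Hence $\tilde O(\tau)$ rounds compute $\mathbf sW$ within $m^{-c}$, for any polynomially bounded $\mathbf s$. All tests below leave an inverse polynomial margin, so we suppress these errors.

**Lemma 2.** Suppose $W(x,x)\le4$ for all $x$. Make each state of a set $B$ a sink independently with probability $q$. Then w.h.p., from every starting state, the expected number of visits to $B$ is $O(q^{-1}\log m)$.

*Proof.* Fix a trajectory. The probability that its first $cq^{-1}\ln m$ distinct states in $B$ are all unselected is at most $m^{-c}$. By Markov's inequality and a union bound over starting states, w.h.p. the expected number of distinct states of $B$ visited is $O(q^{-1}\log m)$. A state that is reached is visited at most four times in expectation. ∎

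Running (2) separately for each item would be too slow. We group items into packages and identify the important packages by the Count-Min sketch.

**Proposition 1 ([19]).** Let $\mathbf v\ge0$ have $m^{O(1)}$ coordinates, and let $\xi>0$. There is a random $0/1$ linear map with $O((1+1/\xi)\log m)$ outputs, specified by $O(\log^2m)$ random bits, whose value at $\mathbf v$ yields w.h.p. estimates $\hat v_a\in[v_a,v_a+\xi\|\mathbf v\|_1]$ for all $a$.

**Lemma 3.** Suppose a routing has $\tilde O(1)$ states per agent, delay $\tilde O(k)$, and $W(x,x)\le4$ for all $x$. Suppose $\tilde O(m)$ items are placed on its states and $1/\epsilon=\tilde O(1)$. There is a procedure $\mathrm{Track}(\epsilon)$ that takes $\tilde O(k)$ rounds and w.h.p. produces a supply $\mathbf s\ge0$, with $\|\mathbf s\|_1\le\epsilon k$, such that:

(a) every state $x$ marked overloaded has $[\mathbf sW]_x>1$;

(b) every other state $x$ has $\sum_uW(u,x)=\tilde O(k)$ and obtains a list of items with estimates. The estimate of an item placed at $u$, taken as zero if it is unlisted, is within $\epsilon$ of $W(u,x)$.

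*Proof.* Let $I=\lceil\log_2k\rceil$ and let $U_0$ be the set of all states. For $i<I$, obtain $U_{i+1}$ by keeping each element of $U_i$ with probability $1/2$. Put $U_{I+1}=\emptyset$ and $S_i=U_i\cup R$.

Let $W_i$ be the matrix $W$ for the sink set $S_{i+1}$. Its delay is $\tilde O(2^i)$, by Lemma 2 for $i<I$ and by hypothesis for $i=I$. Stopping the walk at $S_{i+1}$ gives
$$W(a,x)=W_i(a,x)\,1\{x\notin S_{i+1}\}+\sum_{y\in S_{i+1}}W_i(a,y)W(y,x).\tag{3}$$

At level $i=0,\dots,I$, states of $S_i$ hold weighted copies of items. Initially each item has weight one at its location. Each *sender* $a\in S_i\setminus S_{i+1}$ forms a package of its copies. Define $s_i(a)$ as $2^i$ plus the number of these copies, and put $s_i(a)=1$ at all other states. Compute $\mathbf z=\mathbf s_iW_i$ by (2), noting that $z_x\ge1$. The parameter $\lambda$ is chosen below, with $1/\lambda=\tilde O(k)$.

*Delivering packages.* By linearity, running (2) on each coordinate of a sketch gives $x$ a sketch of the vector $(s_i(a)W_i(a,x))_a$ over senders. We index this vector by the pairs $(a,s_i(a))$ and take $\xi=2^i\lambda$. This costs $\tilde O(2^i(1+1/\xi))=\tilde O(k)$ rounds and gives
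$$W_i(a,x)\le\hat W_i(a,x)\le W_i(a,x)+\lambda z_x.$$
State $x$ accepts package $a$ if $\hat W_i(a,x)>2\lambda z_x$. An accepted package has $W_i(a,x)>\lambda z_x$, so the accepted packages have total size at most $1/\lambda$. Flood them by Lemma 1(b), for $\tau=\tilde O(2^i)$ hops.

We claim that a package not delivered to $x$ has $W_i(a,x)\le4\lambda z_x$. The function $f(x)=W_i(a,x)-3\lambda z_x$ satisfies
$$f(x)\le1\{x=a\}+\sum_{y\notin S_{i+1}}f(y)Q(y,x).$$
Iterating, $f(x)$ is at most the expected number of visits to $x$ that the walk from $a$ makes before leaving $\{f>0\}$. Every state in this set accepts the package. If it was not delivered, all these visits occur after time $\tau$. For a suitable $\tau=\tilde O(2^i)$ their expectation is at most $\lambda\le\lambda z_x$, which proves the claim.

*Updating weights.* Put $\tilde W_i(a,x)=\hat W_i(a,x)-\lambda z_x$ for delivered packages, and zero otherwise. Then
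$$0\le W_i(a,x)-\tilde W_i(a,x)\le4\lambda z_x.\tag{4}$$
State $x$ multiplies the weights in package $a$ by $\tilde W_i(a,x)$. If $x\notin S_{i+1}$, it adds the products to its estimates. If $x\in S_{i+1}$, it adds them to its holdings. It then rounds each holding, independently and without bias, to a neighboring multiple of $\nu$. Senders discard their holdings. The final holdings of a sink are its estimates.

*Error.* Fix an item placed at $u$, with holdings $\omega(y)$, and fix a state $x$. Consider
$$Y=(\text{estimate accumulated at }x)+\sum_y\omega(y)W(y,x).$$
It starts at $W(u,x)$ and ends at the final estimate.

While $\sum_y\omega(y)\le2$, Bernstein's inequality shows that one rounding changes both this sum and $Y$ by $O(\sqrt{\nu\log m})$ w.h.p. Choose $1/\nu=\tilde O(1)$ so that these changes total at most $\epsilon/2$. Delivery does not increase $\sum_y\omega(y)$, so that sum stays below $2$. By (3) and (4), delivery at level $i$ changes $Y$ by at most $8\lambda[\mathbf s_iW]_x$.

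Each item has at most $2/\nu$ copies, and $2^i|U_i|=\tilde O(m)$ w.h.p. Hence $\sum_i\|\mathbf s_i\|_1=\tilde O(m)$. Put $\mathbf s=(32\lambda/\epsilon)\sum_i\mathbf s_i$, and choose $1/\lambda=\tilde O(k)$ so that $\|\mathbf s\|_1\le\epsilon k$.

Compute $\mathbf sW$, and mark $x$ if its entry exceeds $3/2$. An unmarked state has total error at most $\epsilon$. Since every entry of $\mathbf s$ is at least $\lambda$, it also has $\sum_uW(u,x)\le2/\lambda$. ∎

## IV. Convergence of Algorithm

### A. Preliminary Results

We prove by induction that, w.h.p., at the start of phase $i$,
$$\text{the delay is }\tilde O(k),\qquad\ln W(x,x)\le i\gamma\ \text{ for all }x.\tag{5}$$
Both statements hold initially. For eligible sinks $r$ and $r'$, let $P(r,r')$ be the probability that mass sent along the route of $r$ is absorbed at $r'$.

**Lemma 4.** All but $3k$ sinks are eligible. Their routes can be built in $\tilde O(k)$ rounds, add at most $2/\theta$ states per agent, and satisfy $P(r,r)\le\theta$.

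*Proof.* Base states of busy agents remain sinks throughout, and there are at most $k$ of them. At most $\|\mathbf s\|_1\le k$ sinks are overloaded. For every other sink $r$, Lemma 3 gives
$$\{v:W(v,r)\ge\theta\}\subseteq B(r)\subseteq\{v:W(v,r)\ge\theta/2\}.$$
Thus $|B(r)|=\tilde O(k)$, and each agent lies in at most $2/\theta\le k$ of these sets. In particular, at most $k$ of them equal $V$.

Every edge entering $B(r)$ has a positive estimate, so $r$ knows all these edges. It also knows the out-degrees of its host and of the members of $B(r)$. By subtraction, it knows how many out-neighbors each of them has outside $B(r)$. Strong connectivity guarantees a route, and $r$ can compute one.

The sink sends the description of the route and the exclusion list along the route, as a pipelined stream of addressed words. Each agent handles $\tilde O(1)$ such streams, so this takes $\tilde O(k)$ rounds. Every recipient $v$ of the final split has $W(v,r)<\theta$. ∎

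Consequently there are never more than $N$ states. To control repeated visits we use the loop measure.

**Proposition 2 ([20, Ch. 9]).** Let $Q$ be substochastic, with spectral radius below one. Give each closed walk $x_0,\dots,x_t=x_0$, $t\ge1$, the mass $t^{-1}\prod_jQ(x_j,x_{j+1})$. The total mass is $-\ln\det(I-Q)$. The walks that visit $x$ have mass $\ln[(I-Q)^{-1}]_{xx}$.

**Lemma 5.** After Release, $W(x,x)\le4$ for all $x$. The closed walks that meet $A$ have mass at most $65p^2|A|$.

*Proof.* Let $P_A$ be the restriction of $P$ to $A\times A$. Its column sums are at most $8p$. From any state, the probability of visiting $A$ at least $t$ times is therefore at most $|A|(8p)^{t-1}$. In particular, the walk is still absorbed.

Let $\chi$ be the probability that the walk from $x$ visits $A$ and later returns to $x$. Then $\chi^t\le|A|(8p)^{t-1}$ for every $t$, so $\chi\le8p$. By (5), the new value of $W(x,x)$ is at most $e/(1-\chi)\le4$.

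By the Schur complement formula, the closed walks that meet $A$ have mass
$$-\ln\det(I-P_A)=\sum_{t\ge1}\frac{\operatorname{tr}P_A^t}t\le|A|\Big(\theta+\sum_{t\ge2}\frac{(8p)^t}t\Big)\le65p^2|A|.\qquad∎$$

### B. Number of Sinks

**Lemma 6.** Each phase preserves (5) w.h.p. The expected number of sinks after the last phase is $O(k)$.

*Proof.* The first sampling in Repair makes the delay $O(q_0^{-1}\log m)=\tilde O(k)$, by Lemmas 2 and 5. It adds at most $pk$ sinks in expectation. Adding sinks cannot increase the delay or any $W(x,x)$. Since $\epsilon\le\gamma/4$, a certified state has $\ln W(x,x)\le(i+1)\gamma$. All surviving non-sinks are certified, so (5) is preserved.

Let $B_s$ be the set of uncertified non-sinks just before the sampling at rate $q_s$. These sets decrease with $s$. For $s\ge1$, a state of $B_s$ is either overloaded or has $\ln W(x,x)\ge(i+\frac12)\gamma$. We count the new sinks of each kind.

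By Lemma 3(a), and by Lemma 2 applied to $B_{s-1}$, the number of overloaded states in $B_s$ is at most
$$\sum_{x\in B_s}[\mathbf sW]_x=O(\epsilon kq_{s-1}^{-1}\log m).$$
Since $q_s\le2q_{s-1}$, these states yield $O(\epsilon k\Lambda^2)\le pk$ new sinks in expectation over all passes.

A closed walk that avoids $A$ already existed before Release. By (5), each state of the second kind therefore lies on closed walks of mass at least $\gamma/2$ that meet $A$ and contain no sink. Consider one closed walk, with $a$ distinct states in $B_{s-1}$. It survives that sampling with probability at most $(1-q_{s-1})^a$, and
$$q_s\,a\,(1-q_{s-1})^a\le1.$$
Summing over walks and passes, Lemma 5 bounds the expected number of new sinks of this kind by $(2\Lambda/\gamma)\,65p^2|A|=|A|/2$.

Finally, suppose there are $r^*\ge|R|-3k$ eligible sinks. The candidates together absorb expected mass at most $(p\theta+p^2)r^*=2p^2r^*$. A rejected candidate absorbs more than $6p$, so $\mathbb E|A|\ge2pr^*/3$. The next sink set $R'$ thus satisfies
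$$\mathbb E|R'|\le|R|-\tfrac p3(|R|-3k)+2pk=(1-\tfrac p3)|R|+3pk.$$
Failure events contribute negligibly. After $J$ phases the expectation is at most $9k+O(1)$. ∎

### C. Convergence Time

**Theorem 1.** Under Assumption 1, an aggregating algorithm with $b=O(\log m)$ solves summation w.h.p. in $\tilde O(D+\sqrt m)$ rounds. It solves (1) w.h.p. in $\tilde O(D+\sqrt m)\log^2(2+LX/\varepsilon)$ rounds.

*Proof.* The phases take $\tilde O(k)$ rounds in total. With probability at least $1/2$ they leave $O(k)$ sinks. The sinks then flood by Lemma 1(b), with $a=O(k)$ and $\tau=D$.

An agent that meets too many new words in one step raises an alarm, which reaches everyone in $D$ steps. If there is no alarm, every word was delivered. Otherwise the agents start again, and $O(\log m)$ attempts suffice w.h.p. The successful routing and flooding schedule can be reused for any number of sums.

For (1), put $\delta=\varepsilon/(4X)$ and bisect $[-X,X]$. At each midpoint, compute the sum of the local subgradients within $\delta$. This takes $O(\log(2+LX/\varepsilon))$ summations. If the result has absolute value at most $\delta$, the midpoint is $\varepsilon$-optimal by convexity. Otherwise its sign is correct and identifies a half that contains a minimizer. After $\lceil\log_2(2mLX/\varepsilon)\rceil$ halvings, every remaining point is $\varepsilon$-optimal. ∎

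## V. Lower Bound

The hard networks consist of about $\sqrt m$ lines of about $\sqrt m$ stages each. Every stage has a shortcut to a common hub, so the diameter is small. However, an agent cannot tell whether a shortcut leads to the hub or into another line.

We will see that a line can deliver its input additively only by disturbing other lines. Those lines must then correct the disturbance at later stages. We couple the lines so that this chain of corrections cannot finish in time.

This section has its own parameters. Fix an integer $\rho\ge2$ and powers of two $T,\ell\le m$. Put
$$\Lambda=\lceil\log_2m\rceil+21,\quad\kappa=10^{-5}\rho^{-2},\quad\alpha=\frac\kappa{6\rho},\quad\Delta=1+\Lambda\Big\lceil\frac{128\Lambda^2}{\alpha^2}\Big\rceil,$$
$$\epsilon=\frac1{4\Delta},\qquad\eta=\frac\epsilon{16\Lambda^2},\qquad\delta=\frac{\kappa\eta^2}\Lambda.$$
These numbers and their inverses are at most $(\rho\Lambda)^{O(1)}$. Let $H$ be the least integer with $\rho^H\ge m/\kappa$. Then $H\le\log_\rho m+20\le\Lambda-1$.

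### A. The Networks

**Lemma 7.** There is a graph $\Gamma$ on $\{1,\dots,\ell\}$, with edges directed toward larger indices and out-degrees below $\Delta$, in which every set $S$ contains a path with at least $|S|-\alpha\ell/8$ vertices.

*Proof.* Put $\xi=\alpha/(8\Lambda)$. Consider a dyadic interval whose halves have size $a$. Give each vertex of the left half $\lceil2/\xi^2\rceil$ random edges into the right half, merging repeated edges. With probability at least $1-4^ae^{-2a}>0$, any two sets of size at least $\xi a$ in the two halves are joined. Fix such a choice for every dyadic interval.

We claim that an interval $I$ of length $2^s$ contains a path in $S$ with at least $|S\cap I|-s\xi2^s$ vertices. Take such paths in the two halves. If one has fewer than $\xi a$ vertices, discard it. Otherwise join one of the last $\lceil\xi a\rceil$ vertices of the first path to one of the first $\lceil\xi a\rceil$ vertices of the second. At most $2\xi a$ vertices are lost, which proves the claim by induction. Apply it with $2^s=\ell$. ∎

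For $j=1,\dots,\ell$, *line* $j$ has spine agents $v_{j,0},\dots,v_{j,T}$. A *hub* is the root of a fixed out-tree whose leaves are the spine agents. This tree has out-degrees at most $\Delta$ and depth at most $\log_\Delta m+1$.

An *exit* of an agent is an edge to a new agent, called an *outlet*. An outlet has no other incoming edge, and its only outgoing edge goes to the hub. Each terminal agent $v_{j,T}$ has one exit.

The lines are drawn independently, and line $j$ makes the following independent choices.

- A fair bit $x_j$, which is the input of $v_{j,0}$. All other inputs are zero.
- A fair coin that declares the line *open* or *closed*.
- Independent *depths* $h_1,\dots,h_T\in\{0,\dots,H\}$, with $\Pr(h_t=h)$ proportional to $\rho^h$.
- A uniform scale $s\in\{0,\dots,\log_2T\}$, and a fair bit for each pair $(I,h)$, where $I\subseteq\{1,\dots,T\}$ is a dyadic block of length $2^s$ and $0\le h\le H$. The *switch* $\beta_t$ is the bit of the pair with $t\in I$ and $h=h_t$.
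- A fair *capture coin* for each stage $t$ and each in-neighbor of $j$ in $\Gamma$.

Stage $t$ of line $j$ contains a path
$$v_{j,t-1}\to a_0\to a_1\to\dots\to a_{h_t}.$$
Each of $a_0,\dots,a_{h_t}$ has edges to the same $\Delta-1$ collectors, and each collector has a single edge, to $v_{j,t}$. If $\beta_t=0$, then $a_{h_t}$ has one exit. If $\beta_t=1$, it instead has an edge to a further agent $a_{h_t+1}$, which has $\Delta$ exits and no other outgoing edges.

If $\beta_t=1$ and line $j$ is open, a different one of these $\Delta$ exits is *offered* to each out-neighbor $j'$ of $j$ in $\Gamma$. When the corresponding capture coin of line $j'$ shows heads, that exit and its outlet are replaced by an edge to $v_{j',t}$.

Every agent $a_h$ has out-degree $\Delta$, whichever role it plays. Every stage keeps at least one exit, because the out-degrees of $\Gamma$ are below $\Delta$. So each agent outside the tree is within $H+3$ steps of a spine agent and reaches the hub within $H+6$ steps. Spine agents also reach the hub within $H+6$ steps. The graph is therefore strongly connected, and
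$$|E|\le2\ell T\Lambda\Delta,\qquad\text{diameter}\le4\log_\rho m+51.\tag{6}$$

We will ensure that $2\ell T\Lambda\Delta\le m$. Agents other than outlets get fixed identifiers in $\{1,\dots,m\}$. In particular, the identifier of $a_h$ depends only on $(j,t,h)$. Outlets get independent uniform identifiers in $\{m+1,\dots,m^3\}$, which are distinct except with probability $1/m$.

### B. From Algorithms to Phases

Give each line a second independent fair bit $x'_j$. The *past* of line $j$ consists of which earlier lines are open, together with all choices of those open lines.

A *marking* is a family of complex numbers $z_{j,t}(h)$, for $0\le h\le H+1$, of modulus at most one. The number $z_{j,t}(h)$ may depend only on:

- the past of line $j$;
- the bits $x_j$ and $x'_j$;
- the depths and capture coins of line $j$ at stages before $t$.

An exit of $a_h$ at stage $t$ of line $j$ has the mark $z_{j,t}(h)$. Terminal exits have the mark $1$. Let $C$ be the supremum, over all markings, of
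$$\Big|\,\mathbb E\Big[(-1)^{\sum_j(x_j+x'_j)}\prod_{\text{exits}}\text{mark}\Big]\Big|.\tag{7}$$

**Lemma 8.** After $T$ rounds of any aggregating algorithm, the hub guesses the parity of $\sum_jx_j$ with probability at most $\frac12+\frac12(m2^b)^T\sqrt C$.

*Proof.* By averaging, fix the random bits of all agents other than outlets. There are at most $(m2^b)^T$ possible sequences $y\in\mathbb Z^T$ of observations at the hub, and its guess is a function of $y$.

Fix $y$, and run the network with the hub behaving as if it observed $y$. Let $Y_u\in\mathbb Z^T$ list the contributions of outlet $u$ to the hub's sums in this run. By induction on the round, the true observations equal $y$ if and only if $\sum_uY_u=y$. The indicator of this event is
$$\int_{[0,1]^T}\mathbf e(-\xi\cdot y)\prod_u\mathbf e(\xi\cdot Y_u)\,d\xi.$$
It is therefore enough to show that, for every $\xi$,
$$\Big|\,\mathbb E\Big[(-1)^{\sum_jx_j}\prod_u\mathbf e(\xi\cdot Y_u)\Big]\Big|^2\le C.$$

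Condition on everything except the input vector $x$, and apply the Cauchy–Schwarz inequality. The left side is at most
$$\mathbb E\Big[(-1)^{\sum_j(x_j+x'_j)}\prod_u\mathbf e\big(\xi\cdot(Y_u(x)-Y_u(x'))\big)\Big].$$
Now average each factor over the identifier and random bits of its outlet. The result has modulus at most one. It depends only on the messages sent to that outlet in the two runs.

With the hub's behavior fixed, the messages of $a_h$ are determined by its name and the messages of $v_{j,t-1}$. Thus the averaged factors have exactly the dependence allowed in a marking.

Finally, every path from an input to a terminal agent that avoids the hub has more than $T$ edges. A terminal outlet therefore has $Y_u(x)=Y_u(x')$, and its factor is $1$. ∎

### C. A Single Line

Fix a marking and write $z_{j,t}(h)=|z_{j,t}(h)|\,\mathbf e(g_{j,t}(h))$, with *phase* $g_{j,t}(h)\in(-\frac12,\frac12]$. Call stage $t$ of line $j$ *loud* if $\beta_t=1$ and $|g_{j,t}(h_t+1)|>\epsilon$.

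Let $\sigma_j$ be the last stage at which some open in-neighbor of $j$ in $\Gamma$ is loud, or $0$ if there is none.

Let $Z_j$ be $(-1)^{x_j+x'_j}$ times the marks of the exits that line $j$ has when it is closed, times the marks of the offered exits that it does not capture. Let $\zeta_j$ be the expectation of $Z_j$ given the past. Both $\sigma_j$ and $\zeta_j$ are functions of the past of line $j$.

**Lemma 9.** If $|\zeta_j|\ge1-\delta/2$, then, given the past, line $j$ has a loud stage after $\sigma_j$ with probability at least $2\alpha$.

*Proof.* Condition on the past and drop the index $j$. Suppose the probability in question is below $2\alpha$. Put
$$e_t=\langle\Delta g_t(h_t+1)-g_t(h_t)\rangle.$$
Then $Z=|Z|\,\mathbf e(\Phi)$, where
$$\Phi=\Psi+S+\sum_{t=1}^T\beta_te_t,\qquad S=\sum_{t>\sigma}g_t(h_t).$$
Here $\Psi$ is the sum of $(x+x')/2$, of $\sum_{t\le\sigma}g_t(h_t)$, and of the phases of the offered exits that are not captured. Since $\mathbb E|Z-\mathbf e(\Phi)|=1-\mathbb E|Z|\le\delta/2$, we have
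$$|\mathbb E\,\mathbf e(\Phi)|\ge1-\delta.\tag{8}$$
We show that the last two terms of $\Phi$ are small, while $\Psi$ is not concentrated. This will contradict (8).

*Step 1: the errors $e_t$ are small.* Call $x$, $x'$, the depths and the capture coins *visible*. They determine $\Psi$, $S$ and all $e_t$. Let $E_{I,h}=\sum_{t\in I,\,h_t=h}e_t$. Call the visible choices *regular* if, at every scale,
$$\sum_{I,h}\langle E_{I,h}\rangle^2\le\eta^2.$$
Given the visible choices and the scale, the mean of $\mathbf e(\Phi)$ has modulus
$$\prod_{I,h}|\cos\pi E_{I,h}|\le\exp\Big(-4\sum_{I,h}\langle E_{I,h}\rangle^2\Big).$$
For irregular choices, the average of this over the scales is at most $1-\eta^2/\Lambda$. By (8), such choices have probability at most $\delta\Lambda/\eta^2=\kappa$.

For regular choices, scale zero gives $\sum_te_t^2\le\eta^2$. Moreover, $E_{I,h}=\langle E_{I,h}\rangle$ at every scale, by induction: each such sum consists of two terms of size at most $\eta$. The set $\{\sigma+1,\dots,T\}$ is a union of at most $\Lambda$ dyadic blocks, so
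$$\Big|\sum_{t>\sigma,\,h_t=h}e_t\Big|\le\Lambda\eta\quad\text{for every }h.\tag{9}$$
Given regular choices, $\sum_t\beta_te_t$ has mean of size at most $\Lambda\eta/2$ and variance at most $\eta^2/4$. By Chebyshev's inequality, with conditional probability at least $0.99$,
$$\Big|\sum_t\beta_te_t\Big|\le\Lambda\eta.\tag{10}$$

*Step 2: large phases after $\sigma$ are rare.* The function $g_t$ is determined before the depth $h_t$ is drawn. Hence, given the earlier visible choices, for every function $\psi$,
$$\mathbb E\big[\psi(h_t)1\{h_t\ge1\}\big]=\rho\,\mathbb E\big[\psi(h_t+1)1\{h_t<H\}\big].\tag{11}$$
Let $\tau$ be the first stage $t>\sigma$ at which one of the following holds, with $\tau=\infty$ if there is none:

1. $h_t=0$;
2. $|g_t(h_t+1)|>\epsilon$;
3. $h_t\ge1$ and $|g_t(h_t)|>\epsilon$;
4. $\sum_{\sigma<s\le t}e_s^2>\eta^2$.

The first case has probability at most $T\rho^{-H}\le\kappa$. Each switch is a fair bit given the visible choices, so the second case makes stage $\tau$ loud with probability $1/2$. That case therefore has probability at most $4\alpha$. By (11), summed over the stages up to $\tau$, the third case has probability at most $4\rho\alpha$. The fourth case implies irregularity. Since $4(1+\rho)\alpha\le\kappa$,
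$$\Pr(\tau\le T\text{ or the choices are irregular})\le3\kappa.\tag{12}$$

*Step 3: small phases do not add up.* Let $\bar g=g\,1\{|g|\le\epsilon\}$. In this step, sums run over $\sigma<t\le\min\{\tau,T\}$. Put
$$U=\mathbb E\sum_t\bar g_t(h_t+1)^2\,1\{h_t<H\}.$$
By (11), $\mathbb E\sum_t\bar g_t(h_t)^21\{h_t\ge1\}=\rho U$. For $t<\tau$, no reduction modulo one occurs in the definition of $e_t$, and so
$$g_t(h_t+1)=\big(g_t(h_t)+e_t\big)/\Delta.\tag{13}$$
By (12), stage $\tau$ contributes at most $3\kappa\epsilon^2$ to $U$. Therefore
$$U\le2\Delta^{-2}(\rho U+\eta^2)+3\kappa\epsilon^2.$$
Since $\Delta\ge2\rho$ and $32\eta^2\le\kappa$, this gives $U\le6\kappa\epsilon^2$.

Define $u_{H+1}=0$ and $u_h=1+(\rho/\Delta)u_{h+1}$, so that $0\le u_h\le2$. By (11), the terms of
$$M=\sum_t\Big(u_{h_t}\bar g_t(h_t)1\{h_t\ge1\}-\rho\,u_{h_t+1}\bar g_t(h_t+1)\Big)$$
are martingale differences. Hence
$$\mathbb EM^2\le8(\rho+\rho^2)U\le72\rho^2\kappa\epsilon^2,$$
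and $\Pr(|M|>\epsilon/8)<0.05$.

If $\tau=\infty$, substituting (13) gives
$$M=S-\frac\rho\Delta\sum_tu_{h_t+1}e_t.$$
For regular choices, grouping by depth and using (9) yields $|S|\le|M|+\Lambda^2\eta$. Combining this with (10) and (12), with probability at least $0.9$,
$$|\Phi-\Psi|\le\epsilon/8+2\Lambda^2\eta=\epsilon/4.\tag{14}$$

*Step 4: $\Psi$ is not concentrated.* If $\sigma=0$, flipping $x$ changes $\Psi$ by $1/2$. If $\sigma\ge1$, some exit offered at stage $\sigma$ has a phase of size greater than $\epsilon$. Flipping its capture coin changes $\Psi$ by exactly that phase, because $g_1,\dots,g_\sigma$ do not depend on this coin.

In either case, $\Pr(|\langle\Psi-\phi\rangle|>\epsilon/2)\ge1/2$ for every constant $\phi$. By (14),
$$\Pr\big(|\langle\Phi-\phi\rangle|\ge\epsilon/4\big)\ge0.4.$$
Take $\phi$ to be the phase of $\mathbb E\,\mathbf e(\Phi)$, and use $1-\cos2\pi y\ge8\langle y\rangle^2$. We obtain $|\mathbb E\,\mathbf e(\Phi)|\le1-\epsilon^2/5<1-\delta$, which contradicts (8). ∎

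### D. Optimal Convergence Time

**Lemma 10.** If $T\le\alpha\ell/8$, then $C\le e^{-\alpha\delta\ell/4}$.

*Proof.* Condition on which lines are open and on all choices of the open lines. The choices of a closed line affect only its own factor $Z_j$, so these factors are conditionally independent. The remaining factors of (7) are fixed and have modulus at most one. Hence (7) is at most $\mathbb E\prod_{j\text{ closed}}|\zeta_j|$.

Call line $j$ *active* if it is open and has a loud stage after $\sigma_j$. Along a path of active lines in $\Gamma$, the last loud stage strictly increases. Such a path has at most $T$ vertices. By Lemma 7, the number of active lines is always at most $T+\alpha\ell/8\le\alpha\ell/4$.

Let $X_j$ equal $|\zeta_j|$ if line $j$ is closed, $1-\delta/2$ if it is active, and $1$ otherwise. Condition on the earlier lines. If $|\zeta_j|<1-\delta/2$, the mean of $X_j$ is at most $1-\delta/4$. Otherwise Lemma 9 shows that line $j$ is active with probability at least $\alpha$, since its loud stages do not depend on whether it is open. In both cases the mean is at most $1-\alpha\delta/2$. Therefore
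$$\mathbb E\prod_{j\text{ closed}}|\zeta_j|\le(1-\delta/2)^{-\alpha\ell/4}\,\mathbb E\prod_jX_j\le e^{\alpha\delta\ell/4}\,e^{-\alpha\delta\ell/2}.\qquad∎$$

**Theorem 2.** There is an absolute constant $c$ such that the following holds for all $m,D\ge c$ and $b\ge1$. Suppose an aggregating algorithm computes the sum of one-bit inputs, or only its parity, with probability at least $2/3$ on every network satisfying Assumption 1. Then it needs at least
$$\frac{m^{1/2-c/D}}{\sqrt b\,(\log m)^c}$$
rounds. The same bound holds for problem (1) with $L=X=1$ and $\varepsilon=1/(8m)$.

*Proof.* Take $\rho=\max\{2,\lceil m^{8/D}\rceil\}$. For $D\ge102$, the diameter in (6) is at most $D$.

Put $K=32\Lambda/(\alpha\delta)$. Let $T$ be the largest power of two with $4KbT^2\Lambda\Delta\le m$. Since $K\Lambda\Delta=(\rho\Lambda)^{O(1)}$, this $T$ is at least the stated bound. If no such $T$ exists, the bound is below one and there is nothing to prove.

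Let $\ell$ be a power of two in $[KbT,2KbT]$. Then the networks have at most $m$ edges, and $T\le\alpha\ell/8$. By Lemma 10,
$$(m2^b)^T\sqrt C\le e^{2b\Lambda T-\alpha\delta\ell/8}\le e^{-2\Lambda}.$$
By Lemma 8, after $T$ rounds the hub is correct with probability at most $\frac12+e^{-2\Lambda}$. A valid algorithm is correct with probability at least $\frac23-\frac1m$, allowing for repeated identifiers. So $T$ rounds do not suffice.

For (1), give $v_{j,0}$ the function that equals $\frac12(x-x_j)^2$ for $|x-x_j|\le1$ and $|x-x_j|-\frac12$ elsewhere. Give all other agents the zero function. Projection onto $[0,1]$ does not increase $F$. On that interval,
$$F(x)-\min F=\frac\ell2\Big(x-\frac1\ell\sum_jx_j\Big)^2.$$
Since $\varepsilon<1/(8\ell)$, an $\varepsilon$-optimal point determines $\sum_jx_j$. ∎

**Theorem 3.** Let $\log m\le D\le m$, and let $b=c\log m$ for a sufficiently large constant $c$. Under Assumption 1, the optimal worst-case number of rounds for aggregating algorithms is
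$$\tilde\Theta\big(D+\sqrt m\big).$$
This holds for summation, and for problem (1) with $L=X=1$ and $m^{-O(1)}\le\varepsilon\le1/(8m)$.

*Proof.* Theorem 1 gives the upper bound. For $D\ge\log m$, the factor $m^{-c/D}$ in Theorem 2 is bounded below by a constant. A directed cycle on $D$ agents forces $D-1$ rounds, because every output must depend on the farthest input. ∎

**Remark 1.** The proof of Theorem 2 restricts only the hub. It remains valid if all messages have unbounded length and every other agent reads each incoming message separately, provided that the hub observes one sum of $b$-bit values per round.

## VI. Conclusion

We determined, up to polylogarithmic factors, the time needed for exact summation and accurate scalar convex optimization over a fixed directed graph, for agents that know their out-degrees and aggregate what they receive. The exponential constants of graph balancing and push-sum can be avoided. A cost of $\sqrt m$ rounds cannot, even at logarithmic diameter.

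Two questions remain open. If every agent, whatever its in-degree, can decode all its incoming links separately in one round, then Theorem 1 still applies but our lower bound does not. For dense graphs, our bounds also leave the optimal dependence on the number of agents between $\sqrt n$ and $n$.
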